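\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\Gr}{{\rm Gr}}

\begin{document}

\title{The minimal test set for the nonlinear cost minimization of a series-parallel system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cheapest series-parallel system that reaches a prescribed reliability is the solution of an integer program with a nonlinear, nonseparable constraint. Castro, Gago, Hartillo, Puerto and Ucha gave a test set for a linear relaxation that omits this constraint. We give a finite test set for the nonlinear problem itself. It is independent of the component reliabilities, the required level and the bounds, and it is the unique minimal test set for a wider family of concave constraints. If the costs are positive integers not exceeding $C\ge3$, every nonoptimal reliable system can be improved by adding and removing at most $(C-1)(2C-1)$ components in total, and this number is best possible. For fixed $C$ we also obtain an exact algorithm whose number of operations is linear in the number of component types, up to logarithmic factors.
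\end{abstract}

\section{Introduction}

A series-parallel system works when each of its subsystems has at least one working component. Every extra component raises both the reliability and the cost, and the redundancy allocation problem asks for the best compromise. We study the version in which the cost is minimized, the reliability must reach a given level, and different types of components may be mixed in a subsystem.

The problem is NP-hard \cite{chern}. Its exact methods include dynamic programming \cite{dynamic}, Lagrangian relaxation \cite{ruan} and implicit enumeration \cite{yeh}. An algebraic method was proposed by Castro, Gago, Hartillo, Puerto and Ucha \cite{CGHPU}. Their main theorem is a formula for the reduced Gr\"obner basis of a linear relaxation in which the reliability constraint has been dropped. The resulting test set has two kinds of moves: removing a component, and exchanging a component for one that is no more expensive. These moves do not certify optimality for the original problem. They are used in the walk back procedure of Tayur, Thomas and Natraj \cite{tayur}, which starts at the optimum of the relaxation and enumerates points until the cheapest reliable one is identified. The procedure was later accelerated in \cite{GHPU}, still with a test set of the relaxation.

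Test sets are also known for some nonlinear programs \cite{LOW}. The closest results are those of Murota, Saito and Weismantel \cite{MSW} and Hemmecke \cite{hemmecke}. They treat sums of convex functions of \emph{integer} linear forms, by appending these forms to the constraint matrix and taking a Graver basis. The logarithm of the reliability is a sum of concave functions of linear forms, but the coefficients of the forms are logarithms of failure probabilities. They are in general incommensurable, and even when they can be scaled to integers, the test set obtained depends on them and has no uniform bound.

Our starting point is that these forms can be replaced by the \emph{costs} of the subsystems. Inside a shortest improving move, any proper part confined to one subsystem must change the cost and the reliability in the same direction. This leads to the following results.
\begin{itemize}
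\item We obtain a finite test set for the nonlinear problem, so that neither a relaxation nor a walk back is needed. Arbitrary linear constraints inside the subsystems and arbitrary increasing concave functions are allowed, and for this family the test set is the unique minimal one (Theorem \ref{thm:test}). It contains the moves of \cite{CGHPU} as its simplest elements.
\item For the reliability problem, the longest move needed changes exactly $(C-1)(2C-1)$ components in the worst case, where $C\geq 3$ is the largest cost (Theorem \ref{thm:length}). The size of the system plays no role.
\item The problem can be solved with $O(NC^2\log^2B+C^5)$ operations, where $N$ is the number of component types and $B$ is the cost of installing all available components (Theorem \ref{thm:alg}).
\end{itemize}

Section \ref{sec:model} sets up the model, and Section \ref{sec:review} collects the facts on Graver bases and integer sequences that we use. The test set is constructed in Section \ref{sec:test}, and the length of its elements is studied in Section \ref{sec:length}. Section \ref{sec:alg} gives the algorithm, and Section \ref{sec:conclusion} closes the paper.

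\section{General model}\label{sec:model}

We use the following notation.
\begin{itemize}
\item $n$ is the number of subsystems, $k_i$ is the number of component types in subsystem $i$, and $N=k_1+\dots+k_n$.
\item $r_{ij}\in(0,1)$ and $c_{ij}\in\Z_{>0}$ are the reliability and the cost of type $j$ in subsystem $i$.
\item $x_{ij}$ is the number of such components installed, with integer bounds $0\le l_{ij}\le u_{ij}$.
\item $R_0\in(0,1)$ is the required reliability.
\item For $v\in\R^N$, the block of $v$ belonging to subsystem $i$ is $v_i\in\R^{k_i}$.
\end{itemize}
Components fail independently, so the problem is
$$
\begin{array}{lcl}
(RP)&\min& c\cdot x\\
&\mbox{s. t.}& R(x)=\prod_{i=1}^n\bigl(1-\prod_{j=1}^{k_i}(1-r_{ij})^{x_{ij}}\bigr)\ge R_0,\\ \noalign{\smallskip}
&& l\le x\le u,\quad x\in\Z^N.
\end{array}
$$
The constraints $\sum_jx_{ij}\ge1$ of \cite{CGHPU} follow from $R_0>0$. Put $a_{ij}=-\log(1-r_{ij})$, and let $\varphi(s)=\log(1-e^{-s})$ for $s>0$ and $\varphi(s)=-\infty$ otherwise. Then $\varphi$ is concave and $\log R(x)=\sum_i\varphi(a_i\cdot x_i)$. Thus $(RP)$ belongs to the family
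$$
\begin{array}{lcl}
(P)&\min& c\cdot x\\
&\mbox{s. t.}& f(x)=\sum_{i=1}^n\varphi_i(a_i\cdot x_i)\ge\rho,\\ \noalign{\smallskip}
&& l\le Ex\le u,\quad x\in\Z^N.
\end{array}
$$
Here $c\in\Z^N$, and $E$ is a block diagonal integer matrix with one block for each subsystem, whose rows include those of the identity $I_N$. Both $c$ and $E$ are fixed. The remaining \emph{data} vary:
\begin{itemize}
\item the integer vectors $l,u$, the vector $a\in\R^N$ and the level $\rho\in\R$;
\item the functions $\varphi_i:\R\to\R\cup\{-\infty\}$, which are concave, nondecreasing, and strictly increasing where they are finite.
\end{itemize}
Problem $(RP)$ has $E=I_N$. To allow arbitrary bounds on the number of components of each subsystem, we add the rows of the matrix $D$ defined by $(Dx)_i=\sum_jx_{ij}$, and write $E=(I_N;D)$.

An integer point is \emph{admissible} if $l\le Ex\le u$, and \emph{feasible} if also $f(x)\ge\rho$. We say that $y$ is \emph{better} than $x$ if
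$$
c\cdot y<c\cdot x,\qquad\mbox{or}\qquad c\cdot y=c\cdot x\ \mbox{ and }\ f(y)>f(x).
$$
A feasible point is \emph{optimal} if no feasible point is better. For $(RP)$, the optimal points are the most reliable among the cheapest reliable systems.

Moves that keep the cost cannot be avoided. Consider one subsystem with two types of cost $1$, with $a=(1,1+1/m)$, $x=(m+1,0)$ and $R_0=R(x)$. The only feasible point cheaper than $x$ is $(0,m)$, which is far from $x$ when $m$ is large.

\section{A review on test sets and Graver bases}\label{sec:review}

\subsection{Test sets}

A subset of $\Z^N$ is a \emph{test set} for $(P)$ if, for every choice of the data and every feasible nonoptimal $x$, it contains a vector $g$ such that $x+g$ is feasible and better than $x$. There are finitely many feasible points, so repeating such steps from any of them ends at an optimum.

\subsection{Graver bases}

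Throughout, ``between'' includes the endpoints. Let $M$ be an integer matrix whose rows include those of $I_N$. We write $h\sqsubseteq_Mg$ if each coordinate of $Mh$ lies between $0$ and the corresponding coordinate of $Mg$. This is a partial order on $\Z^N$, and $h\sqsubseteq_Mg$ is equivalent to $g-h\sqsubseteq_Mg$. The \emph{Graver basis} $\Gr(M)$ is the set of minimal elements of $\Z^N\setminus\{0\}$; it is finite by Dickson's lemma \cite{graver,sturmfels}.

By repeated splitting, every $g\in\Z^N$ is a \emph{conformal sum} of elements of $\Gr(M)$, that is, $g=h^1+\dots+h^m$ with $\|Mg\|_1=\sum_t\|Mh^t\|_1$. Every nonempty proper subsum $h$ then satisfies $h\sqsubseteq_Mg$ and $h\ne0,g$.

The connection with Gr\"obner bases is given by \cite[Thm.~7.1]{sturmfels}. For every term order, the toric ideal of the lattice $\{(Mg,-Mg):g\in\Z^N\}$ has as its reduced Gr\"obner basis the binomials
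$$
z^{(Mg)^+}w^{(Mg)^-}-z^{(Mg)^-}w^{(Mg)^+},\qquad g\in\Gr(M),
$$
taken up to sign.

We abbreviate $\sqsubseteq_E$ to $\sqsubseteq$. If $x$ and $x+g$ are admissible and $h\sqsubseteq g$, then $x+h$ is admissible. A vector is \emph{local} if it is supported in one subsystem. Since $E$ is block diagonal, $h\sqsubseteq g$ can be checked subsystem by subsystem. In particular, the elements of $\Gr(E)$ are local. We call them \emph{elementary moves}.

Let ${\bf 1}_{ij}$ denote the unit vectors. For $E=I_N$ the elementary moves are the $\pm{\bf 1}_{ij}$. For $E=(I_N;D)$ they are the $\pm{\bf 1}_{ij}$ and the ${\bf 1}_{ip}-{\bf 1}_{iq}$ with $p\ne q$. Indeed, a nonzero block with entries of both signs lies above a vector of the second kind, and any other nonzero block lies above one of the first kind. Up to sign and slack coordinates, these are exactly the vectors of the Gr\"obner basis in \cite[Thm.~1]{CGHPU}.

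\subsection{Primitive sequences}

A nonempty finite sequence of integers with sum $\delta$ is \emph{primitive} if no nonempty proper subsequence has its sum between $0$ and $\delta$. For $\delta=0$ these are the minimal zero-sum sequences, or primitive partition identities \cite{DGS}. Sissokho \cite[Thm.~1.3]{sissokho} proved that in a minimal zero-sum sequence with $p\ge1$ positive and $q\ge1$ negative terms, the positive terms add up to at least $pq$. We need a version for arbitrary $\delta$.

\begin{lemma}\label{lem:seq}
Consider a primitive sequence of $m\ge2$ terms in $[-C,C]$, with sum $\delta$. It has no zero term, and it has $p\ge1$ positive and $q\ge1$ negative terms. Let $S^+$ and $-S^-$ be the sums of its positive and of its negative terms. Then
$$
S^+\ge pq,\qquad S^-\ge pq,\qquad p,q\le C-|\delta|.
$$
If $m\ge3$, then $m\le2(C-|\delta|)-1$.
\end{lemma}

\begin{proof}
If some term were zero, or all terms had the same sign, a single term would lie between $0$ and $\delta$. For the rest, assume by symmetry that $\delta\ge0$, and append $\delta$ terms equal to $-1$. In a zero-sum subsequence of the new sequence, the old terms add up to a number in $[0,\delta]$, so either none or all of them are present. Hence the new sequence is a minimal zero-sum sequence, and Sissokho's inequality gives
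$$
p(q+\delta)\le S^+\le pC,\qquad pq+(p-1)\delta\le S^+-\delta=S^-\le qC.
$$
Thus $S^\pm\ge pq$ and $q\le C-\delta$. If $p\ge C-\delta+1$, then $p-1\ge q$ and $pq+(p-1)\delta\ge(C+1)q$, a contradiction. So $p\le C-\delta$.

Suppose finally that $p=q=C-\delta$. Then every positive term equals $C$ and $S^-=qC-\delta$, so every negative term has absolute value at least $C-\delta$. One positive and one negative term add up to a number in $[0,\delta]$, which forces $m=2$.
\end{proof}

\section{The test set for the nonlinear problem}\label{sec:test}

Let $K$ be the $n\times N$ matrix defined by $(Kx)_i=c_i\cdot x_i$, and put
$$
M=\begin{pmatrix}E\\K\\c^t\end{pmatrix}.
$$
Thus $h\sqsubseteq_Mg$ means that $h\sqsubseteq g$, that $c_i\cdot h_i$ lies between $0$ and $c_i\cdot g_i$ for every $i$, and that $c\cdot h$ lies between $0$ and $c\cdot g$. Consider the finite set
$$
\T=\{g\in\Gr(M)\ :\ c\cdot g\le0,\mbox{ and no local }e\sqsubseteq g\mbox{ has }c\cdot g<c\cdot e<0\}.
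$$
It depends only on $E$ and $c$.

Given the data, call a vector $g$ \emph{aligned} if, for every local $e\sqsubseteq g$ other than $0$ and $g$, the numbers $c\cdot e$ and $a\cdot e$ are both positive or both negative. The next lemma is the exchange inequality of \cite{MSW}, with alignment allowing us to impose its sign hypothesis on $c$ instead of $a$.

\begin{lemma}\label{lem:exchange}
Let $g$ be aligned, and let $f(x)$ and $f(x+g)$ be finite. If $h\sqsubseteq g$ and $c_i\cdot h_i$ lies between $0$ and $c_i\cdot g_i$ for every $i$, then
$$
f(x+h)+f(x+g-h)\ge f(x)+f(x+g).
$$
\end{lemma}

\begin{proof}
Put $h'=g-h$, and compare the terms of subsystem $i$ on both sides. They agree if $h_i=0$ or $h'_i=0$. Otherwise, the restrictions of $h$ and $h'$ to this subsystem are local vectors below $g$, different from $0$ and $g$. Their costs are nonzero by alignment, and they have the same sign by hypothesis. Hence $\sigma=a_i\cdot h_i$ and $\sigma'=a_i\cdot h'_i$ have the same sign. With $s=a_i\cdot x_i$, concavity gives
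$\varphi_i(s+\sigma)+\varphi_i(s+\sigma')\ge\varphi_i(s)+\varphi_i(s+\sigma+\sigma')$.
\end{proof}

\begin{theorem}\label{thm:test}
The set $\T$ is a test set for $(P)$. Moreover, it is contained in every test set for $(P)$.
\end{theorem}

\begin{proof}
Fix the data, and let $x$ be feasible and nonoptimal. Among the feasible points better than $x$, choose $y=x+g$ with $\|Eg\|_1$ minimum. Then $g\neq0$, $c\cdot g\le0$, and
\begin{equation}\label{eq:min}
\mbox{if $h\sqsubseteq g$ and $h\ne g$, then $x+h$ is infeasible or not better than $x$.}
\end{equation}
We show in three steps that $g\in\T$.
\begin{enumerate}
\item \emph{The vector $g$ is aligned.} Let $e\sqsubseteq g$ be local, with $e\ne0,g$. If $c\cdot e\ge0$ and $a\cdot e\le0$, then $y-e$ costs no more than $y$ and $f(y-e)\ge f(y)$. So $y-e$ is feasible and better than $x$. If $c\cdot e\le0$ and $a\cdot e\ge0$, not both zero, then $x+e$ is feasible and better than $x$. Both cases contradict (\ref{eq:min}). In the remaining cases the two numbers are both positive or both negative.

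\item \emph{The vector $g$ belongs to $\Gr(M)$.} Suppose that $h\sqsubseteq_Mg$ with $h\ne0,g$, and put $h'=g-h$. Then $c\cdot h\le0$ and $c\cdot h'\le0$, and Lemma \ref{lem:exchange} gives
$$
f(x+h)+f(x+h')\ge f(x)+f(y)\ge2\rho.
$$
So one of $x+h$ and $x+h'$ is feasible. If both $c\cdot h$ and $c\cdot h'$ are negative, this contradicts (\ref{eq:min}). Otherwise we may assume that $c\cdot h=0$. Then $f(x+h)\le f(x)$ by (\ref{eq:min}), and so $f(x+h')\ge f(y)$. As $x+h'$ has the same cost as $y$, it is feasible and better than $x$, which again contradicts (\ref{eq:min}).

\item \emph{No local $e\sqsubseteq g$ has $c\cdot g<c\cdot e<0$.} Such a vector would have $a\cdot e<0$ by alignment. Then $y-e$ would be feasible and cheaper than $x$, contradicting (\ref{eq:min}).
\end{enumerate}

For the second assertion, fix $g\in\T$ and put $b=-c\cdot g\ge0$. We construct data for which $0$ is feasible and $g$ is the only feasible point better than $0$. Let $l=\min(0,Eg)$ and $u=\max(0,Eg)$, coordinatewise, so that the admissible points are the $h\sqsubseteq g$. Let $\rho=-b$ and, for the moment, $a=c$.

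Write $[\alpha_i,\omega_i]$ for the interval with endpoints $0$ and $c_i\cdot g_i$. Let $\varphi_i$ be the continuous function that is the identity on this interval, has slope $\Lambda>1$ on its left, and has slope $\varepsilon\in(0,1)$ on its right. Choose $\varepsilon$ small and then $\Lambda$ large, so that every admissible $h$ satisfies:
\begin{itemize}
\item $\varepsilon\sum_i\max(0,c_i\cdot h_i-\omega_i)<1$;
\item $f(h)<-b$ if $c_i\cdot h_i<\alpha_i$ for some $i$.
\end{itemize}
We claim that every admissible $h\ne0,g$ with $c\cdot h\le0$ satisfies
\begin{equation}\label{eq:claim}
f(h)<-b,\qquad\mbox{or}\qquad c\cdot h=0\ \mbox{ and }\ f(h)<0.
\end{equation}

Suppose that $f(h)\ge-b$, so that $c_i\cdot h_i\ge\alpha_i$ for all $i$. Let $J=\{i:c_i\cdot h_i>\omega_i\}$. Form $h'$ from $h$ by replacing each block $h_i$ with $i\in J$ by one of the blocks $0,g_i$ that has cost $\omega_i$. Then $h'\sqsubseteq g$, every $c_i\cdot h'_i$ lies in $[\alpha_i,\omega_i]$, and $f(h)<c\cdot h'+1$. Since costs are integers, $-b\le c\cdot h'\le c\cdot h\le0$. Hence $h'\sqsubseteq_Mg$, and so $h'\in\{0,g\}$.

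In particular $h'\ne h$, so $J$ is nonempty and $c\cdot h'<c\cdot h\le0$. Therefore $h'=g$ and $b\ge1$. Let $e$ be the restriction of $g-h$ to one subsystem in $J$. It is local, $e\sqsubseteq g$, and
$$
c\cdot g-c\cdot h=\sum_{i\in J}(\omega_i-c_i\cdot h_i)\le c\cdot e<0.
$$
If $c\cdot h<0$, this gives $c\cdot g<c\cdot e<0$, which is excluded by $g\in\T$. So $c\cdot h=0$ and $f(h)<-b+1\le0$. This proves (\ref{eq:claim}).

Now replace $a$ by $c+\tau g$, with $\tau>0$ so small that the finitely many strict inequalities in (\ref{eq:claim}) persist. We have $f(0)=0$ and
$$
f(g)=\sum_i\varphi_i\bigl(c_i\cdot g_i+\tau\|g_i\|_2^2\bigr)>-b.
$$
Thus $0$ and $g$ are feasible, and $g$ is better than $0$, also when $b=0$. By (\ref{eq:claim}), no other feasible point is better than $0$. Hence every test set contains $g$.
\end{proof}

Every elementary move $g$ with $c\cdot g\le0$ belongs to $\T$, since only $0$ and $g$ lie below it. For $E=(I_N;D)$ these are the removals and exchanges of \cite[Thm.~1]{CGHPU}, with both directions kept for exchanges of equal cost. Theorem \ref{thm:test} says exactly which vectors must be added to them when the constraint $f(x)\ge\rho$ is restored.

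The hypothesis that $E$ does not link different subsystems cannot be dropped, even if the reliabilities are fixed.

\begin{proposition}\label{prop:weight}
Consider $(RP)$ with two subsystems, each having two types of cost $1$, with failure probabilities $1/2$ and $1/3$. Add the constraint $\sum_i(x_{i1}+2x_{i2})\le W$. No finite set is a test set for all values of $W$, $R_0$ and the bounds.
\end{proposition}

\begin{proof}
Call $\sum_i(x_{i1}+2x_{i2})$ the weight of $x$. Put $s_i=x_{i1}\log2+x_{i2}\log3$ and $\Delta(x)=s_1-s_2$. With $\lambda=\log(4/3)$ and $\mu=\log(3/2)>\lambda$,
$$
s_1+s_2=\lambda\cdot\mbox{cost}+\mu\cdot\mbox{weight}.
$$
Where it is positive, $R$ increases strictly with $s_1+s_2$ and decreases strictly with $|\Delta|$.

Given a finite set $F\subset\Z^4$, choose $\gamma\in(0,\lambda)$ such that $2\gamma$ is smaller than every nonzero value of $|\Delta|$ on $F$. Since $\log2/\log3$ is irrational, there are integers $p,q$ with $0<|2p\log2+(2q+1)\log3|<\gamma$. For an integer $m>|p|+|q|+1$, let
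$$
x=(m+1+p,\ m+q;\ m+1-p,\ m-1-q),\qquad y=(m,m;m,m).
$$
Take $l=0$, $u_{ij}=W=6m$ and $R_0=R(y)$. Both points have weight $6m$, their costs are $4m+1$ and $4m$, and $0<|\Delta(x)|<\gamma$. At $x$ we have $\min(s_1,s_2)=m\log6+(\lambda-|\Delta(x)|)/2>m\log6$. So $x$ is feasible and not optimal.

Let $w$ be feasible and better than $x$. If its cost is at most $4m$, then $s_1+s_2\le2m\log6$ at $w$, and feasibility forces $\Delta(w)=0$. If its cost is $4m+1$, feasibility forces its weight to be $6m$, because $\mu>\lambda$. Then $R(w)>R(x)$ gives $|\Delta(w)|<|\Delta(x)|$. In both cases $0<|\Delta(w-x)|<2\gamma$, so $w-x\notin F$.
\end{proof}

\section{The length of the moves}\label{sec:length}

Fix an integer $C\ge3$ such that $|c\cdot h|\le C$ for every elementary move $h$. For positive costs and $E=I_N$ or $E=(I_N;D)$, this only requires $c_{ij}\le C$ for all $i,j$.

We decompose a vector $g\ne0$ in two levels, as is done for $n$-fold matrices \cite{SS}. First write $g$ as a conformal sum of elementary moves, and list the costs of the moves in each subsystem. If a list is not primitive, it splits into two nonempty lists whose sums lie between $0$ and its own sum. Continue until all lists are primitive, and call the corresponding groups of moves \emph{packets}. They have two properties.
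\begin{itemize}
\item If $h$ is the sum of some of the packets, then $h\sqsubseteq g$ and $c_i\cdot h_i$ lies between $0$ and $c_i\cdot g_i$ for every $i$.
\item By Lemma \ref{lem:seq}, each packet has at most $2C-1$ moves, and its cost lies in $[-C,C]$.
\end{itemize}

\begin{theorem}\label{thm:length}
Every $g\in\T$ changes at most $2C-1$ subsystems and is a conformal sum of at most $(C-1)(2C-1)$ elementary moves. In particular, the integer vectors with
$$
\|g\|_1\le(C-1)(2C-1)
$$
form a test set for $(RP)$.

For every $C\ge3$ this bound is attained. There is an instance of $(RP)$ with largest cost $C$, $l=0$ and rational reliabilities, and a feasible point $x$ not of minimum cost, such that every feasible $w$ better than $x$ has $\|w-x\|_1\ge(C-1)(2C-1)$.
\end{theorem}

\begin{proof}
Let $\delta_1,\dots,\delta_m$ be the costs of the packets of $g\in\T$. This sequence is primitive. Otherwise a nonempty proper subfamily of packets would add up to some $h\sqsubseteq_Mg$ with $h\ne0,g$. Hence $m\le2C-1$, which bounds the number of subsystems changed. If $m=1$, there are at most $2C-1$ moves and we are done.

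Let $m\ge2$, so that $1\le|\delta_t|\le C$ for all $t$. Consider the decreasing affine function
$$
L(s)=1+\frac{(2C-4)(C-s)}{C-1},\qquad L(1)=2C-3,\quad L(C)=1.
$$
We have $L(s)\ge1$ and $L(s)\ge2(C-s)-1$ on $[1,C]$, and $L(s)\ge2$ on $[1,C-1]$ because $C\ge3$. By Lemma \ref{lem:seq}, packet $t$ therefore has at most $L(|\delta_t|)$ moves.

Apply the same lemma to the sequence $\delta_1,\dots,\delta_m$. In its notation, the total number of moves is at most
$$
\sum_tL(|\delta_t|)=pL(S^+/p)+qL(S^-/q)\le pL(q)+qL(p),\qquad1\le p,q\le C.
$$
The last expression is affine in each of $p$ and $q$, so its maximum is at a corner of $[1,C]^2$. The values at the corners are $4C-6$, $2C$ and $C(2C-3)+1$. The largest is $C(2C-3)+1=(C-1)(2C-1)$.

We now construct the instance, with subsystems numbered $0,1,\dots,C+1$. Each subsystem $i\ge1$ has two types. Their costs are $C-1$ and $C$, their failure probabilities are $2^{-(C-1)}$ and $2^{-C}$, and their upper bounds are $C-1$ and $C-2$. If such a subsystem has cost $\beta\ge1$, the logarithm of its reliability is $\psi(\beta)=\log(1-2^{-\beta})$.

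Put $Q=(C-1)^2$. Reducing modulo $C-1$ shows that $(C-1,0)$ is the only block of cost $Q$. Reducing modulo $C$ shows that $(0,C-2)$ is the only block of cost $Q-1$. These two blocks are at distance $2C-3$. Let
$$
\lambda=\psi(Q)-\psi(Q-1),\qquad\eta(\beta)=\psi(Q)+\lambda(\beta-Q)-\psi(\beta).
$$
By strict concavity, $\eta$ is nonnegative on the positive integers and vanishes only at $Q-1$ and $Q$. Also $C\lambda\le C/(2^Q-2)\le3/14<\log2$.

Subsystem $0$ has one type, of cost $C$, with upper bound $2$. Its failure probability is a rational $\theta\in(0,1)$ such that $\log(1+\theta)=C\lambda+\varepsilon$. Here $\varepsilon>0$ is smaller than $\lambda$ and than every positive value of $\eta$ at an attainable cost.

Let $x$ have $x_0=1$ and cost $Q$ in every other subsystem. For any admissible $w$ with $R(w)>0$,
\begin{equation}\label{eq:gap}
\log R(w)-\log R(x)-\lambda(c\cdot w-c\cdot x)=\varepsilon(w_0-1)-\sum_{i\ge1}\eta(c_i\cdot w_i).
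\end{equation}
Let $y$ have $y_0=2$ and cost $Q-1$ in every other subsystem, and set $R_0=R(y)$. Then $c\cdot y=c\cdot x-1$ and $\log R_0=\log R(x)-\lambda+\varepsilon$. So $x$ is feasible and not of minimum cost.

Let $w$ be feasible and better than $x$. The left side of (\ref{eq:gap}) is positive if $c\cdot w=c\cdot x$, and it is at least $\varepsilon$ if $c\cdot w\le c\cdot x-1$. Hence $w_0=2$ and $c_i\cdot w_i\in\{Q-1,Q\}$ for all $i\ge1$. Since $c\cdot w\le c\cdot x$, at least $C$ of these costs equal $Q-1$. Therefore $\|w-x\|_1\ge1+C(2C-3)$.
\end{proof}

\section{Computational complexity}\label{sec:alg}

The walk back procedure of \cite{CGHPU} can take exponential time even with unit costs. Take one type per subsystem, with $r_{i1}=1/2$, $u_{i1}=2$ and $R_0=(3/4)^n$. The only reliable point is $(2,\dots,2)$, and the procedure generates all $2^n$ points of $\{1,2\}^n$.

In this section we solve $(RP)$ without listing $\T$. Assume that $u_{ij}\ge1$, and put $B=\max(2,c\cdot u)$, so that $N\le B$. We count arithmetic operations, comparisons, roundings, exponentials and logarithms at unit cost. In this model the usual dynamic program over all budgets takes $O(NB+B^2)$ operations.

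The algorithm combines Lemma \ref{lem:exchange} with known tools: Lagrange multipliers \cite{everett}, median search \cite{GM}, and proximity arguments for knapsack problems \cite{EW,PRW}. Its last step keeps a few candidates for each change of cost, as in recent algorithms for the multiple-choice knapsack problem \cite{pawlewicz,vaughn}. The bounds of those algorithms depend on the range of weights in a class. Here that range is the range of costs of a whole subsystem, which is not bounded in terms of $C$.

Let ${\mathcal B}_i$ be the interval of integers from the least cost of a nonzero admissible block $x_i$ up to $c_i\cdot u_i$. For $\beta\in{\mathcal B}_i$ define
$$
f_i(\beta)=\max\{\varphi(a_i\cdot x_i)\ :\ l_i\le x_i\le u_i,\ c_i\cdot x_i\le\beta,\ x_i\in\Z^{k_i}\}.
$$
Let $\hat f_i$ be the least concave majorant of $f_i$, and call $\beta$ \emph{tight} if $f_i(\beta)=\hat f_i(\beta)$. The endpoints of ${\mathcal B}_i$ are tight, and $\hat f_i$ is affine between consecutive tight points. The maximum of $f_i$ is attained only at the right endpoint, so $\hat f_i$ is strictly increasing. Consequently, at a tight $\beta$ every maximizer has cost exactly $\beta$.

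\begin{lemma}\label{lem:hull}
Consecutive tight points differ by at most $C$. Once the types are sorted by $a_{ij}/c_{ij}$, for any $\beta\in{\mathcal B}_i$ one can compute in $O(k_iC^2)$ operations the value $\hat f_i(\beta)$, all values $f_i(\beta')$ with $|\beta'-\beta|\le2C^2$, and a maximizer for any chosen one of them.
\end{lemma}

\begin{proof}
Suppose that $\beta<\beta'$ are consecutive tight points with $\beta'-\beta>C$, and let $v,w$ be maximizers for them. Choose $j$ with $w_j>v_j$. Adding one component of type $j$ to $v$, or removing one from $w$, gives an admissible block whose cost is strictly between $\beta$ and $\beta'$. If $a_{ij}>a_i\cdot(w-v)$, then $f_i(\beta+c_{ij})>f_i(\beta')$, which is impossible. Otherwise the concavity of $\varphi$ gives
$$
f_i(\beta+c_{ij})+f_i(\beta'-c_{ij})\ge f_i(\beta)+f_i(\beta')=\hat f_i(\beta+c_{ij})+\hat f_i(\beta'-c_{ij}).
$$
So $\beta+c_{ij}$ is tight, a contradiction.

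Computing $f_i(\beta)$ is a bounded knapsack problem with profits $a_{ij}$. Its \emph{prefix solution} starts at $l_i$, adds components in decreasing order of $a_{ij}/c_{ij}$, and stops at the first one that does not fit. By \cite[Lemma 2.1]{PRW}, whose proof holds for real profits, some optimal solution is within $\ell_1$-distance $2C$ of the prefix solution.

Let $v$ be the prefix solution for $\beta$, and let $|\beta'-\beta|\le2C^2$. The prefix solution for $\beta'$ is comparable with $v$ coordinatewise, and their costs differ by at most $2C^2+C$. Hence some maximizer $w$ for $\beta'$ has $\sum_jc_{ij}|w_j-v_j|\le5C^2$. We run a dynamic program over the types, whose state is the partial sum of $c_{ij}(w_j-v_j)$, restricted to $[-5C^2,5C^2]$. After a linear term is subtracted, the stage of type $j$ is a sliding window maximum in each residue class modulo $c_{ij}$. It therefore takes $O(C^2)$ operations. The final table gives all the values $f_i(\beta')$, and backtracking gives a maximizer.

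By the first assertion, $\hat f_i(\beta)$ is the largest value at $\beta$ of a chord of $f_i$ with endpoints in $[\beta-C,\beta+C]$. There are $O(C^2)$ such chords.
\end{proof}

\begin{theorem}\label{thm:alg}
An optimal solution of $(RP)$ can be found, or infeasibility detected, with $O(NC^2\log^2B+C^5)$ operations.
\end{theorem}

\begin{proof}
Put $f=\log R$ and $\rho=\log R_0$. If $f(u)<\rho$, the problem is infeasible. If $\sum_if_i(\min{\mathcal B}_i)\ge\rho$, the corresponding maximizers form an optimal point. Assume that neither case occurs.
\begin{enumerate}
\item \emph{A starting point.} For $\lambda>0$, let $\beta_i^-(\lambda)\le\beta_i^+(\lambda)$ be the extreme maximizers of $\hat f_i(\beta)-\lambda\beta$. They are tight, and binary search finds them with $O(\log B)$ evaluations of $\hat f_i$. The slopes $\hat f_i(\beta+1)-\hat f_i(\beta)$ form $n$ sorted lists, of total length at most $B$. Let $\lambda$ be the largest slope such that $\sum_if_i(\beta_i^+(\lambda))\ge\rho$. Then $\sum_if_i(\beta_i^-(\lambda))<\rho$.

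To find $\lambda$, keep the interval of undecided slopes in each list. Test the weighted median of the medians of these intervals, with their lengths as weights. The condition is monotone in $\lambda$, so each test decides at least a quarter of the undecided slopes. Thus $O(\log B)$ tests suffice, and by Lemma \ref{lem:hull} they take $O(NC^2\log^2B)$ operations.

Now raise $\beta_i$ from $\beta_i^-(\lambda)$ to $\beta_i^+(\lambda)$, one subsystem after another, and stop as soon as $\sum_i\hat f_i(\beta_i)\ge\rho$. Each unit adds $\lambda$ to this sum, so the stopping point is found by a division, and the sum there is less than $\rho+\lambda$. At most one $\beta_i$ is not tight. Raise it to the next tight point, which is at most $C-1$ further and at most $\beta_i^+(\lambda)$.

The maximizers for the resulting $\beta_i$ form a point $x^0$. It maximizes $f(x)-\lambda\,c\cdot x$ over all admissible points, and $\rho\le f(x^0)<\rho+\lambda C$. Every feasible $y$ satisfies $\rho\le f(y)\le f(x^0)+\lambda(c\cdot y-c\cdot x^0)$, and hence $c\cdot y>c\cdot x^0-C$.

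\item \emph{Proximity.} Choose an optimal point $y=x^0+g$ with $\|g\|_1$ minimum. Then $-C<c\cdot g\le0$. We claim that at most $2C-1$ subsystems are changed and that $\sum_i|c_i\cdot g_i|\le2C^2$. We may assume that $g\ne0$.

The vector $g$ is aligned. Indeed, let $e\sqsubseteq g$ be local and nonzero. If $c\cdot e\ge0$ and $a\cdot e\le0$, then $y-e$ is optimal and closer to $x^0$. If $c\cdot e\le0$ and $a\cdot e\ge0$, not both zero, then $x^0+e$ has a larger value of $f(x)-\lambda\,c\cdot x$ than $x^0$. Neither is possible.

Split $g$ into $m$ packets, and suppose that a nonempty subfamily has a sum $h$ with $c\cdot h=0$. Then $f(x^0+h)\le f(x^0)$, so Lemma \ref{lem:exchange} gives $f(y-h)\ge f(y)$. This contradicts the choice of $y$. Hence, in any order, the $m+1$ partial sums of the packet costs, starting with $0$, are distinct.

Order the packets by taking one of positive cost when the current sum is at most $0$, and one of negative cost otherwise. Once the required sign is exhausted, the remaining packets lead monotonically to $c\cdot g$. All partial sums then lie in $(-C,C]$, so $m\le2C-1$. Each packet has cost in $[-C,C]$, and the claim follows.

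\item \emph{The correction.} If $\beta_i+z\in{\mathcal B}_i$, call $f_i(\beta_i+z)-f_i(\beta_i)$ the \emph{gain} of the pair $(i,z)$. For each integer $z$ with $0<|z|\le2C^2$, keep the $2C-1$ pairs $(i,z)$ of largest gain, or all of them if there are fewer. By Lemma \ref{lem:hull} and linear time selection, this takes $O(NC^2)$ operations. It leaves $O(C^3)$ pairs.

The shifts $z_i=c_i\cdot g_i$ have total gain at least $f(y)-f(x^0)$. Suppose that $z_i\ne0$ and that $(i,z_i)$ was not kept. At most $2C-2$ other subsystems have a nonzero shift, so some kept pair $(i',z_i)$ has $z_{i'}=0$. Moving the shift from $i$ to $i'$ does not decrease the total gain. After repeating this, only kept pairs are used, and $\sum_iz_i$ and $\sum_i|z_i|$ are unchanged.

Finally, run a dynamic program over the subsystems, choosing at most one kept pair in each. Its state is the accumulated shift, restricted to $[-2C^2,2C^2]$, and it records the largest gain for each state. It takes $O(C^3\cdot C^2)$ operations. Select the least total shift whose gain is at least $\rho-f(x^0)$. Any choice with such a gain gives a feasible point of cost at most $c\cdot x^0$ plus its total shift. So the least total shift is $c\cdot g$, and its gain is at least $f(y)-f(x^0)$. The corresponding maximizers form an optimal point.\qedhere
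\end{enumerate}
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The reliability constraint of a series-parallel system can be kept when a test set is built. The costs alone determine a finite test set for $(RP)$, and its moves change at most $(C-1)(2C-1)$ components, a bound that cannot be lowered. The construction allows any linear constraints inside the subsystems, while one further constraint linking them can rule out every finite test set.

The minimality in Theorem \ref{thm:test} refers to the whole family $(P)$. For the reliability function alone we have determined the length of the longest necessary move, but not the exact list of necessary moves. We have also not implemented the algorithm of Theorem \ref{thm:alg}, and its practical performance remains to be studied.

\end{document}
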